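# The Cost of Gaps for Renormalized Ordered Kernel Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The ordered kernel of Racine, Li and Yan accommodates gaps in the support of a discrete variable by dividing a weight that decreases with distance by its sum over the support. We ask how accurate any kernel built in this way can be. Let the support consist of $c$ known integers between $1$ and $R\ge(1+\epsilon)c$, let the probabilities be Lipschitz, and let the sample size $n$ be large. For $c\ge n$, the relative mean squared error of the best such kernel on the worst support has exact order $\min\{1,\log(R/c)/\log n\}$. Thus deleting about one percent of the cells can force the rate $1/\log n$, and on sparser supports every such kernel can be inconsistent. For $\sqrt n\le c\le n$ and $R\ge c^{1+\epsilon}$, the exact order is $c/n$, that of the sample proportions. The lower bounds hold for a single linear probability function. When $R\le\exp(n^{1/10})$, they also hold if the whole shape of the kernel is chosen from the data. In contrast, a doubly stochastic kernel attains the rate $n^{-2/3}$ on every support.

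## 1 Introduction

Ordered discrete variables often skip values, and a kernel designed for consecutive integers then places mass outside the support. Racine et al. (2017) remove this difficulty by renormalizing the geometric weight $\lambda^{|z-x|}$ over the support. Their estimator is proper on every support, and it runs from the sample proportions to the discrete uniform distribution as $\lambda$ runs from $0$ to $1$. Their theory holds the support fixed. Smoothing matters most, however, when the number of cells is large, and it is natural to ask whether renormalization copes with gaps in that setting. If it does not, one might hope that a better weight function or a better selector would help.

We show that in the worst case neither helps. We construct supports on which every nonincreasing weight function gives a poor estimate of a linear probability function. With at least as many cells as observations, the best attainable rate is logarithmic on some supports that omit only about one percent of their range, and there is no convergence at all on some sparser supports. An upper bound shows that the geometric weight already attains the best worst-case order in this regime. The loss is due to the method of normalization, since a doubly stochastic kernel has the classical rate on all supports.

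## 2 Background

Let $X_1,\dots,X_n$ be i.i.d. with probability function $p$ on a known support $\mathcal D=\{a_1<\dots<a_c\}\subset\{1,\dots,R\}$. A *profile* is a nonincreasing function $w:\{0,1,2,\dots\}\to[0,1]$ with $w(0)=1$. The associated *renormalized kernel* and estimator are

$$
l_w(z,x)=\frac{w(|z-x|)}{\Lambda_z},\qquad \Lambda_z=\sum_{x\in\mathcal D}w(|z-x|),\qquad \hat p_w(x)=\frac1n\sum_{i=1}^n l_w(X_i,x). \tag{1}
$$

The kernel of Racine et al. (2017) has $w(d)=\lambda^d$. The class also contains the unordered kernel of Aitchison and Aitken (1976), and the renormalized versions of the kernels of Wang and van Ryzin (1981) and of the box, triangular, Epanechnikov and Gaussian kernels.

The rows of $l_w$ sum to one, but its columns need not. For three consecutive cells and $w(d)=2^{-d}$, the column sums are $27/28$, $15/14$ and $27/28$. The estimator is therefore biased even for uniform probabilities, and the question is whether a good profile can make this bias small.

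Asymptotics with a growing number of cells go back to Fienberg and Holland (1973). For equally spaced cells, Hall and Titterington (1987) and Burman (1987) obtain polynomial rates for kernel estimators, and Dong and Simonoff (1994) treat the boundary. In continuous problems, the normalization in (1) is the mass-preserving edge correction associated with Jones (1993). Its counterpart, due to Diggle (1985), normalizes at the evaluation point; see Cronie and van Lieshout (2016) for both. The closest lower bound known to us is that of Bertin et al. (2018), who show that uncorrected convolution kernels are suboptimal on an interval. Our bound concerns kernels that have been corrected, and the obstruction comes from the interior of the support.

Two of our tools are borrowed. The support is obtained from an exponentiated lacunary series, a relative of the Riesz products (Zygmund, 1959). The upper bound uses the principle that entropy increments add up across scales, as in Hochman (2014).

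## 3 The Risk of Renormalized Kernels

Let $\mathcal P(\mathcal D)$ be the set of probability functions on $\mathcal D$ that satisfy

$$
|cp(x)-cp(z)|\le |x-z|/R\qquad\text{for all }x,z\in\mathcal D.
$$

They all satisfy $cp\le2$. We measure the sum of squared errors relative to the average cell probability $1/c$, using the loss

$$
\mathcal L(\hat p,p)=c\sum_{x\in\mathcal D}(\hat p(x)-p(x))^2\ \ge\ \|\hat p-p\|_1^2 .
$$

We prove lower bounds for $\|\hat p-p\|_1$ and upper bounds for $\mathcal L$, so the results cover both losses. Write

$$
\eta=\min\left\{1,\frac{\log(R/c)}{\log n}\right\},\qquad p^*(x)=\frac1c\left(1+\frac{x-\bar a}{2R}\right),
$$

where $\bar a$ is the mean of $a_1,\dots,a_c$. Then $p^*\in\mathcal P(\mathcal D)$ and $1/2\le cp^*\le3/2$. All proofs are in the appendix.

### 3.1 A Lower Bound for Every Profile

**Theorem 3.1.** *For every $\epsilon>0$ there are $\kappa>0$ and $n_0$ with the following property. If $n\ge n_0$, $c\ge\sqrt n$ and $R\ge(1+\epsilon)c$, then there is a support $\mathcal D\subset\{1,\dots,R\}$ of size $c$ on which, under sampling from $p^*$,*

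$$
\inf_w E\|\hat p_w-p^*\|_1\ \ge\ \kappa\sqrt{\eta\,\min\{1,c/n\}} .
$$

*If $R\le\sqrt2\,c$, this support satisfies $a_{i+1}-a_i\le2$ for all $i$.*

The local density of the support oscillates at about $\log n$ dyadic frequencies, with relative amplitude of order $\sqrt\eta$ at each. Roughly speaking, if the kernel multiplies a given frequency by $\phi$, then the oscillation at that frequency enters the bias multiplied by $\phi(1-\phi)$. A useful kernel keeps low frequencies and removes high ones, so this product is bounded away from zero somewhere in between. The main difficulty is that a profile may mix many bandwidths, and the bandwidth that dominates can change from point to point.

### 3.2 An Upper Bound for the Geometric Profile

**Theorem 3.2.** *There is an absolute constant $C$ such that, for every $n\ge2$ and every support $\mathcal D$, some $\lambda\in[0,1]$ depending only on $n$ and $\mathcal D$ gives, with $w(d)=\lambda^d$,*

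$$
\sup_{p\in\mathcal P(\mathcal D)}E\mathcal L(\hat p_w,p)\le C\min\left\{1,\ \frac cn,\ \frac{\log(6R/c)}{\log n}\right\}.
$$

To combine the two theorems, define

$$
\mathcal R(n,c,R)=\max_{\mathcal D\subset\{1,\dots,R\},\,|\mathcal D|=c}\ \inf_w\ \sup_{p\in\mathcal P(\mathcal D)}E\mathcal L(\hat p_w,p).
$$

**Corollary 3.1.** *Fix $\epsilon>0$. For $n$ sufficiently large, with constants depending only on $\epsilon$,*

$$
\mathcal R(n,c,R)\asymp
\begin{cases}
\min\{1,\log(R/c)/\log n\}, & c\ge n,\ R\ge(1+\epsilon)c,\\
c/n, & \sqrt n\le c\le n,\ R\ge c^{1+\epsilon}.
\end{cases}
$$

*The same orders hold if the infimum is restricted to geometric profiles.*

**Remark.** With $c=n$ and $R=\lceil1.01n\rceil$, the order is $1/\log n$, and every gap in the example consists of a single integer. With $c=n$ and $R=\lceil n^{1.01}\rceil$, no sequence of profiles is consistent on our supports. In the second case of the corollary, no profile improves on the sample proportions by more than a constant factor on our supports. For $\sqrt n\le c<n$ and $(1+\epsilon)c\le R<c^{1+\epsilon}$, our two bounds on $\mathcal R$ differ by a factor $O(\log n)$, and we do not determine the exact order.

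## 4 Data-Driven Choice of the Profile

Racine et al. (2017) select $\lambda$ by likelihood or least squares cross-validation. The next result covers both methods, and every other rule for choosing a profile, by moving the infimum inside the expectation.

**Theorem 4.1.** *Assume the conditions of Theorem 3.1 and $R\le\exp(n^{1/10})$. After increasing $n_0$, the same support satisfies*

$$
E\inf_w\|\hat p_w-p^*\|_1\ \ge\ \frac\kappa2\sqrt{\eta\,\min\{1,c/n\}} .
$$

**Remark.** In practice $\mathcal D$ may be replaced by the set of observed values. If $c\le n/(4\log n)$, the two sets differ with probability at most $ce^{-n/(2c)}\le1/n$ under $p^*$. The lower bound then holds for that version too, less $2/n$.

## 5 A Doubly Stochastic Kernel

To see that the estimation problem itself is not hard, we use a first-order version of the smoother of Whittaker (1923). It is a discrete relative of the diffusion estimator of Botev et al. (2010). Let $\Omega$ be the symmetric $c\times c$ matrix with

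$$
g^\top\Omega g=\sum_{i<c}\frac{(g(a_{i+1})-g(a_i))^2}{a_{i+1}-a_i}.
$$

For $\lambda\in[0,1)$, let $l^\circ(z,x,\lambda)$ be the $(z,x)$ entry of $(I+t\Omega)^{-1}$, where $t=\lambda/(1-\lambda)^2$, and define it at $\lambda=1$ by continuity. Let $\hat p^\circ(x)=n^{-1}\sum_i l^\circ(X_i,x,\lambda)$.

**Proposition 5.1.** *On every support, the following statements hold.*

1. *The kernel $l^\circ$ is nonnegative and symmetric, and its rows sum to one.*
2. *It is nonincreasing as $x$ moves away from $z$ in either direction.*
3. *It equals $\mathbf 1(z=x)$ at $\lambda=0$ and $1/c$ at $\lambda=1$.*
4. *For $t=cRn^{-2/3}$, we have $\sup_{p\in\mathcal P(\mathcal D)}E\mathcal L(\hat p^\circ,p)\le14\,n^{-2/3}$.*

## 6 The Multivariate Case

Consider a product of renormalized kernels. Each factor sums to one, so the first marginal of the joint estimate is the univariate estimate (1). Marginalization does not increase $\ell_1$ distance. The lower bounds of Theorems 3.1 and 4.1 therefore hold, under the same conditions, for every joint distribution whose first marginal is $p^*$ on our support.

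## 7 Summary

Renormalizing a distance weight makes an ordered kernel proper, but it passes irregularities of the support into the estimate. We have found the exact worst-case cost in the two regimes of Corollary 3.1. In both, changing the profile can improve on the geometric kernel by at most a constant factor. A doubly stochastic kernel has risk $O(n^{-2/3})$ for Lipschitz probabilities, whatever the gaps.

## 8 Appendix: Proof of the Main Results

Throughout, $C$ denotes an absolute constant that may change from line to line. We write $B(z,r)=[z-r,z+r]$, $e_\zeta(x)=e^{\mathrm i\zeta x}$ and $\operatorname{sinc}y=(\sin y)/y$. A positive continuous function $h$ on $\mathbb R$ is called *$\tau$-flat* if

$$
|\log h(x+2^i)-\log h(x)|\le\tau\qquad\text{for all }x\in\mathbb R,\ i\in\mathbb Z .
$$

### 8.1 Construction of the Support

For a small $\delta>0$, set

$$
H=\log(R/c),\qquad \alpha=\delta\sqrt\eta,\qquad m=\lceil4\log_2n\rceil,\qquad S(x)=\alpha\sum_{j=1}^m\cos(2^{j+1}\pi x).
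$$

Let $\bar S$ be $S$ clipped to $[-H/2,H/2]$. Let $\rho=e^{\bar S}/\int_0^1e^{\bar S}$, and let $\mu(dx)=\rho(x)\,dx$ on $\mathbb R$. Then $\rho$ has period $1/2$, $\rho(1-x)=\rho(x)$, and $e^{-H}\le\rho\le e^H$.

A shift by $2^{-i}$ fixes the terms of $S$ with $j\ge i$. It changes the others by a total of at most $\alpha\sum_{j<i}2^{j+1-i}\pi\le2\pi\alpha$. Hence $\rho$ is $7\alpha$-flat.

Divide $(0,1]$ into consecutive cells $Q_i=(q_{i-1},q_i]$ with $\mu(Q_i)=1/c$, and put

$$
a_i=\lfloor Rq_i\rfloor,\qquad i=1,\dots,c.
$$

Since $|Q_i|\ge e^{-H}/c=1/R$, we have $a_i/R\in Q_i$. The $a_i$ are therefore distinct elements of $\{1,\dots,R\}$. Also $a_{i+1}-a_i<R|Q_{i+1}|+1\le(R/c)^2+1$, which proves the last assertion of Theorem 3.1.

We shall need to know that clipping is rare. Use $e^{uy}\le\cosh u+y\sinh u$ for $|y|\le1$, and note that a nonempty product of distinct cosines from $S$ has integral zero. This gives $\int_0^1e^{uS}\,dx\le e^{mu^2\alpha^2/2}$ for all real $u$. Since $m\alpha^2\le7\delta^2H$ for $n\ge3$, the set $V=\{|S|>H/4\}$ satisfies

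$$
\mu(V\cap[0,1])\le2\exp\left(H-\frac{H}{224\,\delta^2}\right). \tag{2}
$$

### 8.2 Proof of Theorem 3.1

Let $N=\min\{n,c\}$. We claim that for some $\delta=\delta(\epsilon)>0$, whenever $n\ge\delta^{-4}$, $c\ge\sqrt n$ and $R\ge(1+\epsilon)c$, every profile satisfies $E\|\hat p_w-p^*\|_1\ge\delta\alpha\sqrt{N/n}$. This gives the theorem with $\kappa=\delta^2$.

If the claim fails, there is a sequence of counterexamples with $\delta\to0$. Along it,

$$
\alpha\to0,\qquad 1/N=o(\alpha),\qquad E\|\hat p_w-p^*\|_1=o\big(\alpha\sqrt{N/n}\big). \tag{3}
$$

The middle relation follows from $1/N\le\delta n^{-1/4}$ and $H\ge\log(1+\epsilon)$. All $o(\cdot)$ terms below refer to this sequence and are uniform in the other variables.

**Step 1: Passage to a continuous kernel.** Rescale distances by $1/R$. Extend $w$ by linear interpolation to an even function that vanishes outside $(-1,1)$. Then

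$$
w(d)=\int\mathbf 1(|d|\le r)\,\omega(dr)
$$

for a probability measure $\omega$ on $(0,1]$. On $[0,1]$, define

$$
\Lambda(z)=\int_0^1w(x-z)\,\mu(dx),\qquad k(z,x)=\frac{w(x-z)}{\Lambda(z)},
$$

and let $Kg(z)=\int k(z,x)g(x)\,\mu(dx)$ and $K^*g(x)=\int k(z,x)g(z)\,\mu(dz)$.

The discrete kernel corresponds to $\tilde k(z,x)=c\,l_w(a_j,a_i)$ for $z\in Q_j$ and $x\in Q_i$. Both $k$ and $\tilde k$ are probability densities with respect to $\mu\otimes\mu$ on $[0,1]^2$.

Divide the cells into $N$ groups of consecutive cells, as equal in number as possible. Let $\gamma$ be the probability under $\tilde k$ that the two coordinates fall in the same group. Lemma 8.2 and (3) give $\gamma=o(\alpha)$. Since $\alpha^{-C\alpha}\to1$, Lemma 8.3 then gives

$$
\|k-\tilde k\|_{L^1(\mu\otimes\mu)}=o(\alpha). \tag{4}
$$

Let $(Z,X)$ have density $k$. By (4), $Z$ and $X$ fall in the same group with probability $o(1)$. By Lemma 8.1(a), the points within $2^{-m}$ of an endpoint of a group have mass at most $CN2^{-m/2}=o(1)$. Therefore

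$$
\Pr(|X-Z|\le2^{-m})=o(1). \tag{5}
$$

Let $f_0(x)=x-1/2$ and $f=1+f_0/2$. The mean of $\mu$ on $[0,1]$ is $1/2$, and $\sum_i\int_{Q_i}|x-a_i/R|\,d\mu\le1/c$. Hence the function equal to $cp^*(a_i)$ on $Q_i$ is within $1/c$ of $f$ in $L^1(\mu)$. Jensen's inequality and (3) give $\|E\hat p_w-p^*\|_1=o(\alpha)$, so (4) yields $\|K^*f-f\|_{L^1(\mu)}=o(\alpha)$.

The reflection $x\mapsto1-x$ preserves $\mu$ and commutes with $K^*$. Taking even and odd parts gives

$$
\|K^*1-1\|_{L^1(\mu)}+\|K^*f_0-f_0\|_{L^1(\mu)}=o(\alpha). \tag{6}
$$

Consequently,

$$
E(X-Z)^2=\int f_0^2(K^*1-1)\,d\mu-2\int f_0(K^*f_0-f_0)\,d\mu=o(\alpha).
$$

Now replace $w(d)$ by $w(d)\mathbf 1(|d|\le1/8)$, so that $\omega$ is carried by $(0,1/8]$. This changes $k$ in $L^1$ by $2\Pr(|X-Z|>1/8)=o(\alpha)$. Thus (5) and (6) remain true.

**Step 2: Choice of a good point.** From here on, define $\Lambda$, $k$, $K$ and $K^*$ by integrating over all of $\mathbb R$. Set

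$$
v=1/\Lambda,\qquad u=\rho/\Lambda,\qquad b=K^*1-1=w*u-1 .
$$

These functions have period $1/2$. Because $w$ vanishes outside $[-1/8,1/8]$, the new $K^*1(x)$ and $k(x,\cdot)$ agree with the old ones for $x\in[1/4,3/4]$, which is a full period. Convolution with $w$ preserves flatness, so $\Lambda$ is $7\alpha$-flat and $u$ is $14\alpha$-flat.

The value $Kg(z)$ is a mixture of the $\mu$-averages of $g$ over the intervals $B(z,r)$, with mixing distribution

$$
\nu_z(dr)=\frac{\mu(B(z,r))}{\Lambda(z)}\,\omega(dr).
$$

Let $\theta_s(z)=\nu_z((s,\infty))$, and consider the nonnegative periodic function

$$
F=|b|/\alpha+(1-\theta_{2^{-m}})+\mathbf 1_V+K\mathbf 1_V .
$$

Its $\mu$-integral over a period is $o(1)$. For the first three terms this follows from (6), (5) and (2), respectively. The last term has the same integral over a period as $(1+b)\mathbf 1_V$.

The Hardy–Littlewood maximal operator of any locally finite measure on the line is of weak type $(1,1)$ with constant $2$. Apply this to $F\mathbf 1_{[-1,2]}$ for radii at most $1$, and use periodicity for larger radii. We obtain a point $z_0\in[0,1]$ with

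$$
\sup_{y>0}\frac1{\mu(B(z_0,y))}\int_{B(z_0,y)}F\,d\mu=o(1). \tag{7}
$$

**Step 3: The mixture of bandwidths is locally constant.** Let $L=1/\alpha$. For $s>0$, call $W=B(z_0,y)$ an *$s$-window* if $Ls/2\le y\le Ls$. Let $\partial$ be the set of points of $W$ within $\sqrt L\,s$ of an endpoint of $W$. Lemma 8.1(a) gives $\mu(\partial)=o(\mu(W))$. Define

$$
\Gamma_s(x)=\int_{r>s}\mu(B(x,r))\,\omega(dr),\qquad A_s(x)=\int_{r>s}\left(\int_{B(x,r)}u(z)\,dz\right)\omega(dr).
$$

We show that for every $s$-window,

$$
\int_W|\theta_s-A_s(z_0)|\,d\mu=o(\mu(W)). \tag{8}
$$

For $x\in W$ and $r>s$, both $B(x,r)$ and $B(z_0,r)$ lie in $B(z_0,(L+1)r)$. Since $\alpha\log L\to0$, Lemma 8.1(a) applied to $\rho$ and $u$ gives

$$
\Gamma_s(x)=(1+o(1))\Gamma_s(z_0),\qquad A_s(x)=(1+o(1))A_s(z_0).
$$

We have $\theta_s=\Gamma_sv\le1$. We also have $A_s\le1+b$, so (7) implies $A_s(z_0)\le1+o(1)$. On $W$, therefore, both $\theta_s-A_s$ and $\theta_s-A_s(z_0)$ are within $o(1)$ of

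$$
D=\Gamma_s(z_0)\,v-A_s(z_0).
$$

Let $w_s(d)=\int_{r\le s}\mathbf 1(|d|\le r)\,\omega(dr)$. Splitting the identity $b(x)=\int w(x-z)(v(z)-v(x))\,\mu(dz)$ at radius $s$ gives

$$
\theta_s(x)-A_s(x)=-b(x)-\int w_s(x-z)(v(x)-v(z))\,\mu(dz).
$$

Multiply by $\chi(x)=\operatorname{sign}D(x)$ and integrate over $W$ with respect to $\mu$. The left side is $\int_W|D|\,d\mu+o(\mu(W))$. On the right side, the term in $b$ is $o(\mu(W))$ by (7). The pairs with $x,z\in W$ contribute

$$
-\frac12\int_W\!\int_Ww_s(x-z)(\chi(x)-\chi(z))(v(x)-v(z))\,\mu(dz)\,\mu(dx)\le0,
$$

because $\chi$ is a nondecreasing function of $v$. The pairs with $z\notin W$ have $x\in\partial$, and they contribute at most

$$
\int_\partial\int w(x-z)(v(x)+v(z))\,\mu(dz)\,\mu(dx)=\int_\partial(2+b)\,d\mu=o(\mu(W)).
$$

This proves (8).

**Step 4: Choice of a frequency.** By (7) and (8), $A_{2^{-m}}(z_0)\to1$. Also $A_s=0$ for $s\ge1/8$. Let $s$ be the largest power of two with $A_s(z_0)\ge1/10$, so that $2^{-m}\le s\le1/16$. Put

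$$
W=B(z_0,Ls),\qquad t=4s,\qquad \xi=\pi/t,\qquad \phi_\zeta(z)=\int\operatorname{sinc}(\zeta r)\,\nu_z(dr).
$$

Then $\xi=2^{j+1}\pi$ for some $1\le j\le m$.

The interval $W$ is both an $s$-window and a $2s$-window. By (8), we have $\theta_s\ge0.09$ and $\theta_{2s}\le0.11$ on $W$, outside a set of mass $o(\mu(W))$. The function $\operatorname{sinc}$ is at least $0.63$ on $[0,\pi/2]$, at least $-1/4$ everywhere, and at most $0.91$ on $[\pi/4,\infty)$. Outside the exceptional set we thus have $\phi_\xi\ge1/2$ and $1-\phi_\xi\ge0.008$. Hence

$$
\int_W\phi_\xi(1-\phi_\xi)\,d\mu\ge(0.004-o(1))\,\mu(W). \tag{9}
$$

Lemma 8.1(b) gives $Ke_\zeta=\phi_\zeta e_\zeta+o(1)$ for all $\zeta$. We also need a localized version. With $\psi=e_{-\xi}\mathbf 1_W$, we claim that

$$
\int_{\mathbb R}|K\psi-\phi_\xi\psi|\,d\mu=o(\mu(W)). \tag{10}
$$

Write $\langle\cdot\rangle$ for the $\mu$-average over $B=B(z,r)$. Then

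$$
|\langle\psi\rangle-\operatorname{sinc}(\xi r)\psi(z)|\le o(1)\big(\mathbf 1_W(z)+\langle\mathbf 1_W\rangle\big)+\mathbf 1_\partial(z)+\langle\mathbf 1_\partial\rangle. \tag{11}
$$

This is trivial if $B\cap W=\emptyset$, and it follows from Lemma 8.1(b) if $B\subset W$. In the remaining case, $B\cap W$ is an interval containing an endpoint of $W$. Either it lies in $\partial$, or its length exceeds $\sqrt L\,s$ and Lemma 8.1(b) gives $|\langle\psi\rangle|\le o(1)\langle\mathbf 1_W\rangle$. Moreover, in this case $z\in W\setminus\partial$ forces $r\ge\sqrt L\,s$, so $\operatorname{sinc}(\xi r)=o(1)$. This proves (11).

Integrate (11) against $\nu_z(dr)\,\mu(dz)$. Since $\int K\mathbf 1_U\,d\mu=\int_U(1+b)\,d\mu$ for $U=W$ and $U=\partial$, (7) gives (10).

**Step 5: Comparison of the bias with its translate.** Let $\sigma(x)=\log\rho(x+t)-\log\rho(x)$, so that $|\sigma|\le7\alpha$. A change of variables gives $\Lambda(z+t)=\Lambda(z)\,(Ke^\sigma)(z)$. Therefore

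$$
g:=\frac{u(\cdot+t)}{u}-1=\frac{e^\sigma}{Ke^\sigma}-1=\sigma-K\sigma+O(\alpha^2),\qquad b(\cdot+t)-b=K^*g. \tag{12}
$$

Eventually $7\alpha<H/4$. For $x\notin V$, clipping then affects neither $x$ nor $x+t$, and

$$
\sigma(x)=S(x+t)-S(x)=\sum_\zeta\beta_\zeta e_\zeta(x),\qquad \beta_\zeta=\frac\alpha2(e^{\mathrm i\zeta t}-1).
$$

The sum runs over $\zeta=\pm\xi,\pm\xi/2,\dots,\pm4\pi$. We have $\beta_\xi=-\alpha$ and $\sum_\zeta|\beta_\zeta|\le2\pi\alpha$. It follows that on all of $\mathbb R$,

$$
g=\sum_\zeta\beta_\zeta(1-\phi_\zeta)e_\zeta+o(\alpha)+O(\alpha)(\mathbf 1_V+K\mathbf 1_V).
$$

Using $|g|\le C\alpha$, (7), (10) and (12), we obtain

$$
\int\psi\,(b(\cdot+t)-b)\,d\mu=\int g\,K\psi\,d\mu=\sum_\zeta\beta_\zeta I_\zeta+o(\alpha\mu(W)), \tag{13}
$$

where $I_\zeta=\int_W(1-\phi_\zeta)\phi_\xi\,e_{\zeta-\xi}\,d\mu$.

Suppose that $\zeta\ne\xi$, and translate the variable in $I_\zeta$ by $t/2$, which is a power of two. By flatness, this changes $\rho$ and $\nu_z$ by factors $1+O(\alpha)$, so it changes $\phi_\zeta$ and $\phi_\xi$ by $O(\alpha)$. By Lemma 8.1(a), it changes $W$ by a set of mass $o(\mu(W))$. Hence

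$$
I_\zeta=e^{\mathrm i(\zeta-\xi)t/2}I_\zeta+o(\mu(W)).
$$

Since $(\xi-\zeta)t/2\in[\pi/4,\pi]$, we conclude that $I_\zeta=o(\mu(W))$.

The right side of (13) is thus $-\alpha I_\xi+o(\alpha\mu(W))$. By (9), its modulus is at least $(0.004-o(1))\alpha\mu(W)$. The modulus of the left side is at most $C\int_{B(z_0,2Ls)}|b|\,d\mu$, which is $o(\alpha\mu(W))$ by (7) and Lemma 8.1(a). This contradiction proves the theorem. $\square$

### 8.3 Proof of Theorem 3.2

The choice $\lambda=1$ has risk at most $1$, and $\lambda=0$ has risk at most $c/n$. If $R<\sqrt n$, then $c/n<n^{-1/2}\le C/\log n$ and we are done. Assume $R\ge\sqrt n$.

Take $\lambda=e^{-1/r}$ with $1\le r\le R$. For real $y$, put $\Lambda(y)=\sum_{z\in\mathcal D}e^{-|y-z|/r}$, and let $v_z=1/\Lambda(z)$. The sum of $v_z$ over the support points in any interval of length $r$ is at most $e$. Consequently,

$$
\sum_{z\in\mathcal D}v_z\le\frac{CR}r,\qquad \sup_y\sum_{z\in\mathcal D}v_z\Big(1+\frac{|y-z|}r\Big)e^{-|y-z|/r}\le C. \tag{14}
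$$

Let $b_r(x)=\sum_zl_w(z,x)-1$ and $\mathcal B(r)=c^{-1}\sum_xb_r(x)^2$. With $f=cp$,

$$
cE\hat p_w(x)-f(x)=f(x)b_r(x)+\sum_zl_w(z,x)(f(z)-f(x)).
$$

The last sum is at most $Cr/R$ in modulus, by (14). Since $\sum_xl_w(z,x)^2\le v_z$, the variance contributes at most $(2/n)\sum_zv_z$ to the risk. Thus

$$
E\mathcal L(\hat p_w,p)\le C\left(\mathcal B(r)+\frac{r^2}{R^2}+\frac R{nr}\right). \tag{15}
$$

We will prove that

$$
\int_1^R\mathcal B(r)\,\frac{dr}r\le C\log\frac{6R}c. \tag{16}
$$

Given (16), some $r\in[Rn^{-1/2},Rn^{-1/4}]$ has $\mathcal B(r)\le C\log(6R/c)/\log n$, and (15) gives the theorem.

Write $b_r(x)=\sum_ze^{-|x-z|/r}v_xv_z(\Lambda(x)-\Lambda(z))$. Factor the last difference as a difference of squares, and use $v_xv_z(\sqrt{\Lambda(x)}+\sqrt{\Lambda(z)})^2\le2(v_x+v_z)$. The Cauchy–Schwarz inequality and (14) give

$$
b_r(x)^2\le C\sum_ze^{-|x-z|/r}v_xv_z\big(\sqrt{\Lambda(x)}-\sqrt{\Lambda(z)}\big)^2 .
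$$

For $x<z$, the last square is at most $(z-x)\int_x^z\Lambda'^2/\Lambda$. For each $y$, (14) gives $\sum_{x\le y\le z}v_xv_z(z-x)e^{-(z-x)/r}\le Cr$. Therefore

$$
\mathcal B(r)\le\frac{Cr}c\int_{\mathbb R}\frac{\Lambda'(y)^2}{\Lambda(y)}\,dy. \tag{17}
$$

Let $g_s(y)=|\mathcal D\cap(y,y+s]|/(cs)$, which is a probability density. For almost every $y$,

$$
\Lambda(y)=c\int_0^\infty\frac sre^{-s/r}\big(g_s(y)+g_s(y-s)\big)\,ds,
$$

and $r\Lambda'(y)$ is given by the same formula with the sum replaced by the difference. Applying Cauchy–Schwarz in (17) gives

$$
\mathcal B(r)\le C\int_0^\infty\Big(\frac sr\Big)^2e^{-s/r}J(s)\,\frac{ds}s,\qquad J(s)=\int\frac{(g_s(y)-g_s(y-s))^2}{g_s(y)+g_s(y-s)}\,dy\le2,
$$

with $0/0=0$. Since $\int_1^R(s/r)^2e^{-s/r}\,dr/r\le C\min\{s^2,1,R/s\}$, the left side of (16) is at most $C+C\int_1^RJ(s)\,ds/s$.

Let $h(s)=-\int g_s\log g_s$. We have $g_{2s}(y-s)=(g_s(y)+g_s(y-s))/2$. The inequality $(1+x)\log(1+x)+(1-x)\log(1-x)\ge x^2$ for $|x|\le1$ therefore gives $J(s)\le4(h(2s)-h(s))$.

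For $1\le s\le2$ we have $g_s\le2/c$, so $h(s)\ge\log(c/2)$. For $s\le2R$, the density $g_s$ is carried by an interval of length $3R$, so $h(s)\le\log(3R)$. Hence

$$
\int_1^RJ(s)\frac{ds}s\le4\int_R^{2R}h(s)\frac{ds}s-4\int_1^2h(s)\frac{ds}s\le4\log2\cdot\log\frac{6R}c,
$$

which proves (16). $\square$

### 8.4 Proof of Theorem 4.1

Let $\tau=n^{-4/15}$. Form a grid consisting of $0$ and those numbers $(1+\tau)^{-i}$, $i\ge0$, that are at least $\tau/c$. Round each value of a profile $w$ down to the grid, and call the result $w'$.

Then $0\le w-w'\le\tau w+2\tau/c$. Since $\Lambda_z\ge1$, corresponding rows of $l_w$ and $l_{w'}$ differ by at most $6\tau$ in $\ell_1$. Thus $\|\hat p_w-\hat p_{w'}\|_1\le6\tau$ for every sample.

A rounded profile on $\{0,\dots,R-1\}$ is determined by the last distance at which it reaches each positive grid value. The number $M$ of such profiles therefore satisfies

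$$
\log M\le\big(1+2\tau^{-1}\log(c/\tau)\big)\log R\le Cn^{7/15}.
$$

Changing one observation changes $Y_{w'}=\|\hat p_{w'}-p^*\|_1$ by at most $2/n$. The bounded differences inequality (McDiarmid, 1989) gives $E\exp(u(Y_{w'}-EY_{w'}))\le\exp(u^2/(2n))$ for all real $u$. It follows that

$$
E\inf_w\|\hat p_w-p^*\|_1\ge\min_{w'}EY_{w'}-\sqrt{2\log M/n}-6\tau\ge\min_{w'}EY_{w'}-Cn^{-4/15}.
$$

The bound in Theorem 3.1 is at least a positive multiple, depending on $\epsilon$, of $n^{-1/4}(\log n)^{-1/2}$. It exceeds $2Cn^{-4/15}$ for large $n$. $\square$

### 8.5 Proof of Proposition 5.1

The matrix $\Omega$ is positive semidefinite, and its null space consists of the constants. Hence $P=(I+t\Omega)^{-1}$ is symmetric, has unit row sums, and has the limits in statement 3.

Let $g$ be the row of $P$ indexed by $z$, so that $g+t\Omega g=\mathbf 1_{\{z\}}$. At a minimum of $g$ we have $\Omega g\le0$, so $g\ge0$. For $a_i<z$, summing the first $i$ equations gives

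$$
t\,\frac{g(a_{i+1})-g(a_i)}{a_{i+1}-a_i}=\sum_{j\le i}g(a_j)\ge0 .
$$

The argument to the right of $z$ is the same. This proves statements 1 and 2.

For $f=cp$ we have $f^\top\Omega f\le1/R$. Since $y^2/(1+y)^2\le y/4$ for $y\ge0$, the bias contributes $c^{-1}\|Pf-f\|_2^2\le t/(4cR)$ to the risk. The variance contributes at most $2\operatorname{tr}(P^2)/n$.

For $1\le j<c/2$, divide $\mathcal D$ into at most $2j$ blocks of consecutive points, each having at most $2c/j$ points and diameter at most $R/j$. If $g$ sums to zero on every block, Cauchy–Schwarz gives $\|g\|_2^2\le(2cR/j^2)\,g^\top\Omega g$. So the $(2j+1)$th smallest eigenvalue of $\Omega$ is at least $j^2/(2cR)$, and

$$
\operatorname{tr}(P^2)\le2+2\sum_{j\ge1}\Big(1+\frac{tj^2}{2cR}\Big)^{-1}\le2+\pi\sqrt{2cR/t}.
$$

Substituting $t=cRn^{-2/3}$ proves statement 4. $\square$

### 8.6 Some Useful Lemmas

**Lemma 8.1.** *Let $h$ be $\tau$-flat, with $\tau$ below a small absolute constant, and let $h_I$ denote its average over an interval $I$.*

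*(a) If $I\subset J$ are intervals, then $|\log(h_I/h_J)|\le C\tau(1+\log(|J|/|I|))$.*

*(b) For every interval $I$ and every real $\zeta$,*

$$
\left|\frac{\int_Ie_\zeta h}{\int_Ih}-\frac1{|I|}\int_Ie_\zeta\right|\le C\sqrt\tau .
$$

*Proof.* (a) Let $h_i(x)$ be the average of $h$ over $[x,x+2^i]$. Flatness gives $|\log(h_{i+1}(x)/h_i(x))|\le\tau$. For $0\le y\le2^j$, it also gives

$$
|h_j(x+y)-h_j(x)|=2^{-j}\left|\int_x^{x+y}(h(z+2^j)-h(z))\,dz\right|\le(e^\tau-1)h_j(x).
$$

Hence, for $i\le j$ and $0\le y\le2^j$,

$$
|\log(h_i(x+y)/h_j(x))|\le(j-i+2)\tau. \tag{18}
$$

Suppose that $I$ has left endpoint $x$ and $2^{j-1}<|I|\le2^j$. Cut $I$ into pieces according to the binary expansion of its length. Since $\sum_{i\le j}2^{i-j}(e^{(j-i+2)\tau}-1)\le C\tau$, (18) gives $h_I=(1+O(\tau))h_j(x)$. Do the same for $J$, and compare the two results by (18).

(b) By (a), the initial segment of $I$ with relative length $y$ carries a fraction $y\exp(O(\tau(1+\log(1/y))))=y+O(\tau)$ of $\int_Ih$. Integration by parts bounds the difference in (b) by $C\tau|\zeta||I|$. This suffices when $|\zeta||I|\le\tau^{-1/2}$. Otherwise, cut $I$ into pieces $I'$ with $\tau^{-1/2}/2\le|\zeta||I'|\le\tau^{-1/2}$. Both averages are $O(\sqrt\tau)$ on each piece, and hence on $I$. $\square$

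**Lemma 8.2.** *Divide $\mathcal D$ into $N=\min\{n,c\}$ groups $G$ of at most $2c/N$ points each, and let $\gamma=c^{-1}\sum_G\sum_{z,x\in G}l_w(z,x)$. Then*

$$
\gamma\le12\sqrt{n/N}\,E\|\hat p_w-p^*\|_1+6/N .
$$

*Proof.* Fix $G$, and note that $p^*(G)\le3/N$. Let $Y_i=\sum_{x\in G}l_w(X_i,x)$, let $Y_i'$ be independent copies, and put $D_i=Y_i-Y_i'$.

Khintchine's inequality states that $E|\sum_i\varepsilon_id_i|\ge(\sum_id_i^2/2)^{1/2}$ for independent fair signs $\varepsilon_i$ (Szarek, 1976). The $D_i$ are independent and symmetric, so

$$
2nE|\hat p_w(G)-p^*(G)|\ge E\Big|\sum_iD_i\Big|\ge2^{-1/2}E\Big(\sum_iD_i^2\Big)^{1/2}.
$$

Let $n_G$ be the number of observations in $G$. Then $(\sum_iD_i^2)^{1/2}\ge\sum_{i:X_i\in G}|D_i|/\sqrt{n_G}$. Given $X_i\in G$ and $D_i$, the mean of $n_G$ is at most $4n/N$. Jensen's inequality therefore gives

$$
E|\hat p_w(G)-p^*(G)|\ge\frac{\sqrt{N/n}}{4\sqrt2}E\big[|D_1|\mathbf 1_G(X_1)\big]\ge\frac{\sqrt{N/n}}{4\sqrt2}\Big(E[Y_1\mathbf 1_G(X_1)]-\frac3NEY_1\Big).
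$$

Summed over $G$, the expressions in the last parentheses total at least $\gamma/2-3/N$, because $p^*\ge1/(2c)$. $\square$

**Lemma 8.3.** *Let $k$, $\tilde k$ and $\gamma$ be as in Step 1 of Section 8.2, before $w$ is truncated. For small $\alpha$,*

$$
\|k-\tilde k\|_{L^1(\mu\otimes\mu)}\le C\gamma^{1-C\alpha}.
$$

*Proof.* Let $Tx=a_i/R$ for $x\in Q_i$. Fix $z\in Q_j$, and put $z'=Tz$ and $q=|Q_j|$. The discrete normalizer is

$$
\Lambda_{a_j}=c\int_0^1w(Tx-z')\,\mu(dx)\ge1 .
$$

For each $r$, the indicators of $Tx\in B(z',r)$ and $x\in B(z',r)$ differ on at most two cells. Integrating against $\omega$ gives

$$
c\int_0^1|w(Tx-z')-w(x-z')|\,\mu(dx)\le2. \tag{19}
$$

In particular, $M(r)=c\mu(B(z',r)\cap[0,1])$ satisfies $\int M\,d\omega\le3\Lambda_{a_j}$.

Next consider the symmetric difference $\Delta_r$ of $B(z,r)$ and $B(z',r)$. If $r\le q$, it lies in the concentric triple of $Q_j$, so $c\mu(\Delta_r)\le C$ by Lemma 8.1(a).

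If $q<r\le1$, it is covered by two intervals of length $q$ inside $B(z',2r)$, which also contains $Q_j$. Lemma 8.1(a) then gives $c\mu(\Delta_r)\le C(r/q)^{C\alpha}$. The interval $B(z',r)\cap[0,1]$ contains $Q_j$ and has length at least $r$, so the same lemma gives $M(r)\ge(r/q)^{1/2}/C$.

In both cases, $c\mu(\Delta_r)\le C(1+M(r)^{C\alpha})$. Integrate against $\omega$, apply Jensen's inequality, and add (19). This yields

$$
c\int_0^1|w(Tx-Tz)-w(x-z)|\,\mu(dx)\le C\Lambda_{a_j}^{C\alpha}.
$$

If two nonnegative functions are each normalized to have integral one, their $L^1$ distance is at most twice the original distance divided by either integral. Hence

$$
\int_0^1|k(z,x)-\tilde k(z,x)|\,\mu(dx)\le C\Lambda_{a_j}^{-(1-C\alpha)}.
$$

Average over $z$, apply Jensen's inequality again, and use $c^{-1}\sum_j\Lambda_{a_j}^{-1}=c^{-1}\sum_jl_w(a_j,a_j)\le\gamma$. $\square$

## References

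Aitchison, J. and Aitken, C. G. G. (1976). Multivariate binary discrimination by the kernel method. *Biometrika*, 63(3):413–420.

Bertin, K., El Kolei, S., and Klutchnikoff, N. (2018). Adaptive density estimation on bounded domains. arXiv:1810.11107.

Botev, Z. I., Grotowski, J. F., and Kroese, D. P. (2010). Kernel density estimation via diffusion. *The Annals of Statistics*, 38(5):2916–2957.

Burman, P. (1987). Smoothing sparse contingency tables. *Sankhyā, Series A*, 49(1):24–36.

Cronie, O. and van Lieshout, M. N. M. (2016). Bandwidth selection for kernel estimators of the spatial intensity function. arXiv:1611.10221.

Diggle, P. (1985). A kernel method for smoothing point process data. *Applied Statistics*, 34(2):138–147.

Dong, J. and Simonoff, J. S. (1994). The construction and properties of boundary kernels for smoothing sparse multinomials. *Journal of Computational and Graphical Statistics*, 3(1):57–66.

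Fienberg, S. E. and Holland, P. W. (1973). Simultaneous estimation of multinomial cell probabilities. *Journal of the American Statistical Association*, 68(343):683–691.

Hall, P. and Titterington, D. M. (1987). On smoothing sparse multinomial data. *Australian Journal of Statistics*, 29(1):19–37.

Hochman, M. (2014). On self-similar sets with overlaps and inverse theorems for entropy. *Annals of Mathematics*, 180(2):773–822.

Jones, M. C. (1993). Simple boundary correction for kernel density estimation. *Statistics and Computing*, 3:135–146.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics, 1989*, pages 148–188. Cambridge University Press.

Racine, J. S., Li, Q., and Yan, K. X. (2017). Kernel smoothed probability mass functions for ordered datatypes. Working Paper 2017-14, Department of Economics, McMaster University.

Szarek, S. J. (1976). On the best constants in the Khinchin inequality. *Studia Mathematica*, 58(2):197–208.

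Wang, M.-C. and van Ryzin, J. (1981). A class of smooth estimators for discrete distributions. *Biometrika*, 68(1):301–309.

Whittaker, E. T. (1923). On a new method of graduation. *Proceedings of the Edinburgh Mathematical Society*, 41:63–75.

Zygmund, A. (1959). *Trigonometric Series*, second edition. Cambridge University Press.
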